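# Sharp Iteration Counts for Circulant Preconditioned Complex Toeplitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the conjugate gradient steps needed, in exact arithmetic, for the normal equations of a circulant preconditioned Toeplitz system of order $n$ with condition number $O(n^\alpha)$. The generating function is $f=qg$, where $q$ is a polynomial with its zeros on the unit circle and $g$ is continuous without zeros. For T. Chan's preconditioner and $f$ without zeros, R. Chan and Yeung obtained the bound $O(\alpha\log n+1)$. We prove the bound $o(\log n)$, and allow simple zeros. If $f\in C^\beta$ has no zeros and has winding number $w$, the count is at most $(2|w|\alpha/\beta+o(1))\log n/\log\log n$. The first bound is best possible when $\alpha>1$, and the constant in the second is best possible when $\alpha>\beta+1$. Zeros of highest multiplicity $p\ge2$ lead to $O(n^{1-1/p})$ steps, and this order is exact if, for instance, $f\ge0$ and $g$ is Lipschitz. A smoothly windowed circulant restores $o(\log n)$ for every $p$.

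**Abbreviated Title.** Iteration Counts for Toeplitz Systems.

**Key Words.** Toeplitz matrix, circulant preconditioner, conjugate gradient method, winding number, lower bound.

**AMS(MOS) Subject Classifications.** 65F10, 65F08, 47B35

## 1 Introduction.

This paper concerns the iterative solution of $A_nx=b$, where $A_n=(a_{j-k})$ is the $n$-by-$n$ Toeplitz matrix formed from the Fourier coefficients of a complex-valued function $f$ on the unit circle. Strang [16] proposed preconditioning Toeplitz systems by a circulant $C_n$, so that each step costs $O(n\log n)$ operations. A standard choice is T. Chan's circulant [9], the one nearest to $A_n$ in the Frobenius norm. As $A_n$ need not be Hermitian, the conjugate gradient method is applied to
$$G_n^*G_nx=G_n^*C_n^{-1}b,\qquad G_n=C_n^{-1}A_n .$$
Fix $0<\tau<1$. We write $N_n$ for the least $m$ such that, in exact arithmetic,
$$\|G_n(x-x_m)\|\le\tau\|G_n(x-x_0)\|\quad\text{for all } b \text{ and } x_0 .$$

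Chan and Yeung [7] proved that $N_n=O(\alpha\log n+1)$ for T. Chan's circulant, provided $f$ is continuous, has no zeros, and $\kappa_n\equiv\kappa(A_n)=O(n^\alpha)$. Chan, Potts and Steidl [3, 4] later admitted zeros by using different preconditioners, again with a logarithmic number of steps. More is known for positive definite systems. Superlinear rates in terms of the smoothness of $f>0$ are given in [2, 6], and the kernel preconditioners of [8, 14] need only $O(1)$ steps for suitable $f\ge0$ with zeros of even order. The outliers that zeros cause for T. Chan's circulant are studied in [17, 18]. We know of no earlier improvement of the logarithmic bound under the hypotheses of [7].

Our aim is to find the true size of $N_n$. Throughout, we assume
$$f=qg,\qquad q(z)=\prod_{l=1}^d(z-z_l),\quad |z_l|=1,\qquad g\text{ continuous without zeros}.\tag{1}$$
Let $p$ be the highest multiplicity of a zero of $q$. The setting of [7] is $p=d=0$, and in that case $w$ denotes the winding number of $f$. Zero eigenvalues of $C_n$, if any, are replaced by $1/n$. For T. Chan's circulant and $\kappa_n=O(n^\alpha)$ we prove the following.

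* If $p\le1$, then $N_n=o(\log n)$. For $\alpha>1$, no fixed sequence of order $o(\log n)$ is a valid bound for all such $f$, even when $p=0$.
* If $p=0$, then $N_n$ is bounded when $w=0$ and tends to infinity otherwise.
* If $p=0$ and $f\in C^\beta$, then $N_n\le(2|w|\alpha/\beta+o(1))\log n/\log\log n$. For each $w\ne0$ and $\alpha>\beta+1$, some $f$ attains this constant along a subsequence.
* If $p\ge2$, then $N_n=O(n^{1-1/p})$. This order is exact when $g$ is Lipschitz and a certain integral is nonzero, as it always is for $f\ge0$.

We also show that a smoothly windowed circulant, built from the entries of $A_n$ alone, gives $N_n=o(\log n)$ for every $p$.

Several of our tools are borrowed. The splitting into small norm and low rank terms is that of [7], and its combination with Jackson's theorem is that of [6]. The kernel description of circulants comes from [5], and the idea of replacing zero eigenvalues from [18]. Product bounds for the error go back to Winther [19]. The presence of $|w|$ small singular values is the splitting phenomenon of Roch and Silbermann [15].

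The spectra of $C_n$ and $G_n^*G_n$ are estimated in §2 and §3, and the upper bounds follow in §4. Lower bounds occupy §5 and §6. We revisit some examples of [7] in §7 and conclude in §8.

## 2 The Spectrum of $C_n$.

Functions on the circle are written in terms of $z=e^{i\theta}$ or of $\theta$, as convenient. The letter $K$ denotes positive constants independent of $n$, which may change from line to line. Norms without subscript are $\ell_2$ or $L^2$ norms, and $s_1\ge s_2\ge\cdots$ are singular values, with $s_j=0$ for $j>n$.

Let $E_k(\phi)$ be the error of best uniform approximation of $\phi$ by trigonometric polynomials of degree at most $k$. For $\beta>0$, the class $C^\beta$ consists of the functions whose derivative of order $\lceil\beta\rceil-1$ is Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$. Jackson's theorem [10] gives $E_k(\phi)=O(k^{-\beta})$ for $\phi\in C^\beta$.

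Let $A_n[\phi]$ be the Toeplitz matrix generated by $\phi$. Let $S_n[\phi]$ be the circulant with
$$S_n[\phi]u_\zeta=\phi(\zeta)u_\zeta,\qquad u_\zeta=n^{-1/2}(\zeta^{-j})_{j=0}^{n-1},\qquad\zeta^n=1 .$$
Both matrices have norm at most $\|\phi\|_\infty$. Put $\Delta_n[\phi]=A_n[\phi]-S_n[\phi]$. If $t=\sum t_iz^i$ has degree at most $k$, then
$$\operatorname{rank}\,(A_n[t\phi]-S_n[t]A_n[\phi])\le2k,\qquad \operatorname{rank}\Delta_n[t]\le 2k.\tag{2}$$
Indeed, $S_n[z]$ is the cyclic down-shift, so the $j$th rows of $A_n[t\phi]$ and $S_n[t]A_n[\phi]$ agree if $0\le j-i<n$ whenever $t_i\neq0$. For $t=z^w$ the same argument bounds the rank by $|w|$.

Our preconditioners are $C_n=S_n[c_n]$, with zero eigenvalues replaced by $1/n$, where
$$c_n=F_n*f=\sum_{|k|<n}\chi(k/n)a_kz^k,\qquad F_n(t)=\sum_{|k|<n}\chi(k/n)e^{ikt}.$$
We use two choices of $\chi$.

* *T. Chan's circulant* has $\chi(x)=1-|x|$. Then $F_n$ is the Fejér kernel [7], and $0\le F_n(t)\le K\min\{n,1/(nt^2)\}$ for $|t|\le\pi$.
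* A *windowed circulant* has a fixed, real, even $\chi\in C^\infty$, supported in $(-1,1)$, with $\chi(0)=1$. By Poisson summation, $\int_{-\pi}^\pi|t|^s|F_n(t)|\,dt=O(n^{-s})$ for every $s\ge0$.

Results hold for both unless one is named. In both cases $\|C_n\|\le K$ and
$$\eta_n\equiv\|F_n*g-g\|_\infty\to0 .$$
If $g$ is Hölder continuous with exponent $\gamma<1$ and constant $H$, then $\eta_n\le KHn^{-\gamma}$.

Let $\omega$ be the modulus of continuity of $g$, and put $\ell_n=1+\int_{1/n}^\pi\omega(t)\,dt/t$. Then $\ell_n=o(\log n)$, and $\ell_n=O(1)$ if $g$ is Hölder continuous. For $p\ge1$ set
$$L_n=\begin{cases}\max\{\ell_n,\;n^{1-1/p}\}&\text{for T. Chan's circulant},\\ 1&\text{for a windowed circulant},\end{cases}$$
and $\delta(z)=\min_l|z-z_l|$. When $p=0$, all terms containing $L_n$ and all conditions on $\delta$ are to be omitted.

**Lemma 1** *There is a constant $K_0$ such that for large $n$, if $\zeta^n=1$ and $\delta(\zeta)\ge K_0/n$, then the eigenvalue $c$ of $C_n$ belonging to $u_\zeta$ satisfies*
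$$\Big|\frac{c}{f(\zeta)}-1\Big|\le K(\eta_n+x+x^d),\qquad x=\frac{L_n}{n\delta(\zeta)} .$$

**Proof:** The case $p=0$ is clear. Otherwise write $c_n-f=q\,(F_n*g-g)+I$, where
$$I(\theta)=\frac1{2\pi}\int_{-\pi}^\pi\big(q(\theta-t)-q(\theta)\big)g(\theta-t)F_n(t)\,dt .$$
The first term is at most $K\eta_n|f|$ in modulus.

For a windowed circulant we use $|q(\theta-t)/q(\theta)-1|\le(1+|t|/\delta)^d-1$, which gives $|I/f|\le K(x+x^d)$. If $K_0$ and $n$ are large, the resulting bound on $|c_n/f-1|$ is below $1$. Hence none of the eigenvalues in question is replaced.

For the Fejér kernel we use $q(\theta-t)-q(\theta)=-tq'(\theta)+O(t^2)$. Since $\int tF_n=0$ and $\int t^2F_n\le K/n$,
$$|I|\le K|q'|\int_{-\pi}^\pi|t|\,\omega(|t|)F_n(t)\,dt+\frac Kn\le\frac Kn\big(|q'|\ell_n+1\big).$$
Now $|q'/q|\le d/\delta$ and $|q|\ge\delta^p/K$. Hence
$$|I/f|\le K\Big(\frac{\ell_n}{n\delta}+\frac1{n\delta^p}\Big)\le K(x+x^p)\le K(x+x^d).$$
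Replacing a zero eigenvalue by $1/n$ adds at most $1/(n|f|)\le Kx^p$. □

## 3 The Spectrum of the Iteration Matrix.

We first separate the effect of the zeros from that of the boundary. Fix a trigonometric polynomial $t$ such that $v=g-t$ satisfies $\|v\|_\infty\le\frac14\min|g|$, and define
$$D_n=C_n^{-1}S_n[f],\qquad Y_n=I+S_n[1/g]\,\Delta_n[v].$$

**Lemma 2** *We have $\|Y_n-I\|\le\frac12$ and $\operatorname{rank}(G_n-D_nY_n)\le K$. Moreover $s_{2k+1}(Y_n-I)\le KE_k(g)$ for $k\ge\deg t$.*

**Proof:** The first claim follows from $\|\Delta_n[v]\|\le2\|v\|_\infty$. Next,
$$S_n[f]Y_n=S_n[q]\big(A_n[g]-\Delta_n[t]\big),$$
and by (2) this differs from $A_n$ by a matrix of bounded rank. Finally, let $t_k$ be the best approximation to $g$ of degree $k$. Then $\Delta_n[v]=\Delta_n[g-t_k]+\Delta_n[t_k-t]$. The first term has norm at most $2E_k(g)$, and the second has rank at most $2k$. □

When $A_n$ is nonsingular, put $\mu_j=s_j\big((G_n^*G_n)^{-1}-I\big)$.

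**Theorem 1** *Let $f$ satisfy (1). There are constants $k_0$ and $K$ such that for all large $n$ with $A_n$ nonsingular, $\mu_1\le K\kappa_n^2$ and*
$$\mu_{8k}\le K\Big(E_k(g)+\eta_n+\frac{L_n}k+\Big(\frac{L_n}k\Big)^{2d}\Big),\qquad k\ge k_0 .\tag{3}$$
*If $p=0$, then also $\mu_{|w|+1}\le K$.*

**Proof:** For large $n$, $\|A_n\|\ge\max_{|k|<n}|a_k|\ge1/K$. Thus $\|G_n^{-1}\|\le K\kappa_n$, which bounds $\mu_1$.

Let $D$ be obtained from $D_n$ by changing to $1$ the eigenvalues at those $\zeta$ with $\delta(\zeta)<K_0/n$. The number of these is bounded, and $D$ is nonsingular. By Lemma 2, $X=G_n^{-1}-I$ differs by a matrix of bounded rank from
$$Y_n^{-1}D^{-1}-I=Y_n^{-1}\big((D^{-1}-I)-(Y_n-I)\big).$$
If $d\ge1$, at most $k/2+d$ of the $n$th roots of unity have $\delta(\zeta)\le k/(dn)$. So Lemma 1 gives, for $k>2d$,
$$s_k(D^{-1}-I)\le K\big(\eta_n+L_n/k+(L_n/k)^d\big).$$
Weyl's inequalities and Lemma 2 now yield, for $k\ge k_0$,
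$$\xi\equiv s_{4k}(X)\le K\big(E_k(g)+\eta_n+L_n/k+(L_n/k)^d\big).$$
Write $X=X_1+X_2$ with $\operatorname{rank}X_1<4k$ and $\|X_2\|=\xi$. Then $(G_n^*G_n)^{-1}=(I+X)(I+X)^*$ differs from $(I+X_2)(I+X_2)^*$ by a matrix of rank less than $8k$. Hence $\mu_{8k}\le2\xi+\xi^2$, and (3) follows.

Now let $p=0$ and $f=z^wf_0$. We use the Gohberg–Feldman theorem [1]: if $f_0$ is continuous, has no zeros and has winding number zero, then $\|A_n[f_0]^{-1}\|\le K$ for large $n$. Since $A_n-S_n[z^w]A_n[f_0]$ has rank at most $|w|$, all but $|w|$ singular values of $A_n$ are at least $1/K$. The same then holds for $G_n$, so $\mu_{|w|+1}\le K$. □

In particular, the singular values of $G_n$ cluster at $1$ whenever $L_n$ is bounded. For T. Chan's circulant this includes simple zeros with $g$ Hölder continuous.

## 4 Convergence Rate.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $G_n^*G_n$. By Greenbaum [11], the largest value of $\|G_n(x-x_m)\|/\|G_n(x-x_0)\|$ over all $b$ and $x_0$ is
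$$e_m=\min_P\max_i|P(\lambda_i)|,\tag{4}$$
where $P$ runs over the real polynomials of degree at most $m$ with $P(0)=1$. Thus $N_n$ is the least $m$ with $e_m\le\tau$.

**Lemma 3** *For $m\ge1$ we have $e_m\le\prod_{j=1}^m3\mu_j$.*

**Proof:** We may assume that $m<n$ and that the product is less than $1$, so that $\mu_m<1/3$. Number the eigenvalues so that $\mu_j=|1/\lambda_j-1|$, and take $P(\lambda)=\prod_{j\le m}(1-\lambda/\lambda_j)$. For $i>m\ge j$ we have $\lambda_i\le3/2$, and therefore
$$|1-\lambda_i/\lambda_j|=\lambda_i\,|1/\lambda_i-1/\lambda_j|\le3\mu_j .\qquad□$$

**Theorem 2** *Let $f$ satisfy (1). For all large $n$ with $A_n$ nonsingular, and all integers $k\ge\max\{k_0,L_n\}$,*
$$e_{16k}\le\kappa_n^{K}\Big[K\Big(E_k(g)+\eta_n+\frac{L_n}{k}\Big)\Big]^{8k}.\tag{5}$$

**Proof:** We split the product in Lemma 3 into three parts. For $j<8k_0$ we use $\mu_j\le K\kappa_n^2$.

For $8k_0\le j\le8k$, (3) gives $\mu_j\le K\max\{1,L_n/i\}^{2d}$ with $i=\lfloor j/8\rfloor$. Since
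$$\prod_{i\ge1}\max\{1,L_n/i\}=\frac{L_n^{\lfloor L_n\rfloor}}{\lfloor L_n\rfloor!}\le e^{L_n}\le e^k,$$
these factors contribute at most $K^k$.

For $8k<j\le16k$, (3) and $L_n\le k$ give $\mu_j\le K(E_k(g)+\eta_n+L_n/k)$. □

**Theorem 3** *Let $f$ satisfy (1), and let $n\to\infty$ through a set on which $\kappa_n=O(n^\alpha)$.*

*(i) If $p\le1$, or if $C_n$ is windowed and $p$ is arbitrary, then $N_n=o(\log n)$. If in addition $g$ is Hölder continuous, then $N_n=O(\log n/\log\log n)$.*

*(ii) Let $p=0$. If $w=0$, then $N_n=O(1)$. If $f\in C^\beta$, then*
$$N_n\le\Big(\frac{2|w|\alpha}{\beta}+o(1)\Big)\frac{\log n}{\log\log n}.$$

*(iii) If $p\ge2$ and $C_n$ is T. Chan's circulant, then $N_n=O(n^{1-1/p})$.*

**Proof:** (i) Here $L_n=o(\log n)$. Fix $\epsilon>0$ and take $k=\lceil\epsilon\log n\rceil$. The bracket in (5) tends to zero, so its $8k$th power decays faster than every power of $n$. Hence $N_n\le16\lceil\epsilon\log n\rceil$ for large $n$.

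If $g$ has Hölder exponent $\gamma<1$, then $L_n$ is bounded and the bracket is at most $Kk^{-\gamma}$ for $k\le n$. A large multiple of $\log n/\log\log n$ then suffices for $k$.

(ii) If $w=0$, then $\kappa_n$ is bounded by the Gohberg–Feldman theorem, and a fixed $k$ suffices in (5).

If $f\in C^\beta$, then $\eta_n$ is bounded by a negative power of $n$. Theorem 1 therefore gives $\mu_j\le Kj^{-\beta}$ for $|w|<j\le\log n$. By Lemma 3,
$$e_m\le\kappa_n^{2|w|}K^m(m!)^{-\beta},\qquad |w|< m\le\log n .$$
For $m=\lceil(2|w|\alpha/\beta+\epsilon)\log n/\log\log n\rceil$, the right side is at most $n^{-\beta\epsilon+o(1)}$.

(iii) Here $L_n=n^{1-1/p}$ for large $n$. If $k$ is a large multiple of $L_n$, the bracket in (5) is at most $1/2$. Since $\log\kappa_n=o(k)$, we get $e_{16k}\to0$. □

Under (i) the total work is thus $o(n\log^2n)$ operations.

## 5 Lower Bounds for Multiple Zeros.

To bound (4) from below, we show that the spectrum fills an interval densely and then apply the next lemma. Its device of multiplying by a weight before using Bernstein's inequality is due to Paturi [12].

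**Lemma 4** *Let $Q$ be a real polynomial of degree at most $m$, where $m\ge1$. Suppose that every point of $[-1,1]$ is within distance $\vartheta$ of a point of $[-1,1]$ at which $|Q|\le\tau$. Put $M=\max_{[-1,1]}|Q(s)|(1-s^2)^m$. Then*
$$|Q(s)|\le(6|s|+2)^mM\quad(s\in\mathbb C),\qquad(1-27m\vartheta)M\le\tau .$$

**Proof:** A polynomial of degree $m$ bounded by $1$ on $[-1,1]$ is bounded by $(2|s|+1)^m$ at any complex $s$, see [10]. Since $|Q|\le(4/3)^mM$ on $[-\frac12,\frac12]$, the first claim follows.

Let $M>0$ be attained at $\cos\varphi_0$, with $0\le\varphi_0\le\pi$. The first claim gives $8\sin^2\varphi_0\ge1$. Choose $\varphi\in[0,\pi]$ with $|\cos\varphi-\cos\varphi_0|\le\vartheta$ and $|Q(\cos\varphi)|\le\tau$. By concavity of the sine,
$$|\cos\varphi-\cos\varphi_0|\ge|\varphi-\varphi_0|\sin\varphi_0/\pi,$$
so $|\varphi-\varphi_0|\le9\vartheta$. The trigonometric polynomial $Q(\cos\varphi)\sin^{2m}\varphi$ has degree at most $3m$. By Bernstein's inequality its derivative is at most $3mM$ in modulus. Hence $M-\tau\le27m\vartheta M$. □

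**Theorem 4** *Let $C_n$ be T. Chan's circulant. Let $f$ satisfy (1) with $p\ge2$, and let $g$ be Hölder continuous with exponent $1-1/p$. Suppose that at some zero $\theta_0$ of multiplicity $p$,*
$$J=\frac1{4\pi}\int_{-\pi}^\pi\frac{f(\theta_0+t)}{\sin^2(t/2)}\,dt\ne0 .$$
*Then $N_n\ge(1-\tau)\,n^{1-1/p}/K$ for all large $n$ with $A_n$ nonsingular.*

**Proof:** Put $L=n^{1-1/p}$ and $\rho=f/c_n$. We first describe $\rho$ near $\theta_0$. By the Riemann–Lebesgue lemma,
$$nc_n(\theta_0)=\frac1{4\pi}\int_{-\pi}^\pi f(\theta_0+t)\frac{1-\cos nt}{\sin^2(t/2)}\,dt\to J .$$
For $|\theta-\theta_0|\le n^{-1/p}$, $|h|\le2\pi/n$ and $|t|\le\pi$, the factorization (1) gives
$$|f(\theta-t+h)-f(\theta-t)|\le K\Big(\frac{1/L+|t|}{n}+\frac{1/n+t^2}{L}\Big).$$
We have $\int|t|F_n\le K(\log n)/n\le K/L$ and $\int t^2F_n\le K/n$. Hence both $f$ and $c_n$ change by at most $K/(nL)$ from $\theta$ to $\theta+h$.

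The arc $\Gamma=[\theta_0,\theta_0+\epsilon n^{-1/p}]$ is covered by at most $\epsilon L+1$ such steps. For a small fixed $\epsilon$ and large $n$, it follows that $|nc_n-J|\le|J|/2$ on $\Gamma$. Thus $\rho$ is bounded on $\Gamma$ and changes by at most $K/L$ per step. It vanishes at $\theta_0$, and at the other endpoint its modulus exceeds a constant $c>0$.

Consider consecutive $n$th roots of unity $\zeta,\zeta'$ on $\Gamma$. By the above, every point of $[0,c]$ is within $K/L$ of one of the values $|\rho(\zeta)|$. We show next that each such value is within $K/L$ of a singular value of $D_nY_n$.

Put $y=(u_\zeta-u_{\zeta'})/\sqrt2$ and $y(z)=\sum_{j<n}y_jz^j$. The formula for $y_j$ vanishes at $j=0$ and $j=n$. So $(z-\zeta)y(z)$ has the coefficients $(2n)^{-1/2}(\zeta-\zeta')\zeta'^{-j}$ for $1\le j\le n$, and its norm is at most $K/n$. If $\phi$ is Hölder continuous with exponent $1-1/p$, Jensen's inequality gives
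$$\|(A_n[\phi]-\phi(\zeta))y\|\le\|(\phi-\phi(\zeta))y(z)\|\le K\|(z-\zeta)y(z)\|^{1-1/p}\le K/L .$$
Clearly also $\|(S_n[\phi]-\phi(\zeta))y\|\le K/L$. Taking $\phi=v$, $\bar v$ and $1/\bar g$, we find that $Y_ny$ and $Y_n^*y$ equal $y+O(1/L)$. So does $x=Y_n^{-1}y$. Therefore
$$D_nY_nx=\rho(\zeta)y+O(1/L),\qquad(D_nY_n)^*y=\overline{\rho(\zeta)}\,x+O(1/L).$$
After multiplying $y$ by a phase, the pair $(y,x)$ is an approximate eigenvector of the Hermitian matrix $\begin{pmatrix}0&D_nY_n\\(D_nY_n)^*&0\end{pmatrix}$ for the value $|\rho(\zeta)|$. This proves the claim.

By Lemma 2, the numbers of singular values of $G_n$ and of $D_nY_n$ in any interval differ by a bounded amount. So, with a larger $K$, every subinterval of $[0,c]$ of length $K/L$ contains a singular value of $G_n$.

Let $P$ attain (4) for $m=N_n$. Apply Lemma 4 to $Q(s)=P(c^2s^2)$, which has degree at most $2m$, with $\vartheta=K/L$. Since $M\ge Q(0)=1$, we obtain $1-54mK/L\le\tau$. □

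## 6 Lower Bounds for Functions without Zeros.

In this section $p=0$. Replacing $f(z)$ by $f(1/z)$ reverses the sign of the winding number and conjugates $A_n$ and $C_n$ by the reversal permutation. It therefore suffices to treat negative winding numbers.

Let $\Pi_+$ and $\Pi_-$ project $L^2$ onto the spans of $\{z^j:j\ge0\}$ and $\{z^j:j<0\}$, and let $U=\Pi_+-\Pi_-$. Regarding functions as multiplication operators, define
$$\mathcal A[f]=\Pi_+f\Pi_++\Pi_-f\Pi_-,\qquad\mathcal G[f]=f^{-1}\mathcal A[f]=\tfrac12(I+f^{-1}UfU).$$
The operator $\mathcal G=\mathcal G[f]$ models $G_n$ near its corners.

**Lemma 5** *Let $k=\lfloor n/16\rfloor$ and $\eta_n\le\frac12\min|f|$. Let $x$ be a unit vector in the span of $\{z^j:|j|\le k\}$, and let $\lambda$ be real. Then $G_n^*G_n$ has an eigenvalue whose distance from $\lambda$ is at most*
$$\|(\mathcal G^*\mathcal G-\lambda)x\|+K\big(E_k(f)+E_k(1/f)+\eta_n\big).$$
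*Here $K$ depends only on upper bounds for $\|f\|_\infty$ and $\|1/f\|_\infty$.*

**Proof:** Let $t_1$ and $t_2$ be the best approximations of degree $k$ to $1/f$ and $f$. Up to errors of the stated size, $G_n$ equals $S_n[t_1]A_n[t_2]$ and $\mathcal G$ equals $t_1\mathcal A[t_2]$.

Label the coordinates of $\mathbb C^n$ by their residues in $(-n/2,n/2]$. On vectors supported in $|j|\le4k$, the matrices $S_n[t_1]$ and $A_n[t_2]$ act exactly as $t_1$ and $\mathcal A[t_2]$ do, and likewise for the adjoints. Each factor enlarges the support by at most $k$. Hence $x$ is an approximate eigenvector of the Hermitian matrix $G_n^*G_n$ with the stated residual. □

**Theorem 5** *Let $f$ be continuous without zeros and let $w\ne0$. Then $N_n\to\infty$ along any infinite set of $n$ on which $\kappa_n=O(n^\alpha)$.*

**Proof:** Take $w<0$. Suppose first that $f$ is rational. Then $f=z^wf_-f_+$, where $f_+^{\pm1}$ are analytic in $|z|\le1$ and $f_-^{\pm1}$ are analytic in $1\le|z|\le\infty$. The function $1/f_+$ has exponentially decaying coefficients, and $\Pi_+(f/f_+)=0$. Truncating it shows that $\kappa_n$ grows exponentially, contrary to the hypothesis.

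So $f$ is not rational. By Kronecker's theorem [13], one of $H_1=\Pi_+f\Pi_-$ and $H_2=\Pi_-f\Pi_+$ has infinite rank. Both are compact, because $f$ is continuous. The diagonal blocks of
$$f(\mathcal G\mathcal G^*-I)\bar f=\mathcal A\mathcal A^*-|f|^2$$
are $-H_1H_1^*$ and $-H_2H_2^*$. Hence $\mathcal G\mathcal G^*-I$ is compact and of infinite rank, and $\mathcal G^*\mathcal G$ has infinitely many distinct eigenvalues. Zero is one of them, since the Toeplitz operator $\Pi_+f\Pi_+$ has Fredholm index $-w>0$, see [1].

Applying Lemma 5 to truncated eigenvectors, we see that each of these eigenvalues is a limit of eigenvalues of $G_n^*G_n$. Suppose $N_n\le m$ for infinitely many $n$. The polynomials attaining $e_m$ in (4) are then bounded at $m+1$ points having distinct limits, so their coefficients are bounded. But they equal $1$ at zero and have modulus at most $\tau<1$ at points tending to zero. This is impossible. □

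For quantitative bounds we construct $f$ explicitly. From now on $w\ge1$, and $f=z^{-w}/h$ has winding number $-w$. The next lemma shows that a perturbation of size $a$ at frequency $r$ spreads approximate eigenvalues over an interval of length $a/2$, with accuracy $O(a/r)$.

**Lemma 6** *Let $h$ be continuous, and of class $C^\infty$ away from the $w$th roots of unity, with $\|h-1\|_\infty\le\frac12$. Let $M\ge2$ be an integer. There is a constant $K$, depending only on $h$, $w$ and $M$, with the following property. Let $r\ge K$ be an integer, let $r^{1-M}\le a\le\frac1{16}$, and let*
$$f=\frac{z^{-w}}{h+az^r(1+z^w)} .$$
*Then for every $\lambda\in[1,1+a/2]$ there is a unit vector $x$ in the span of $\{z^j:|j|\le r^2\}$ with $\|(\mathcal G^*\mathcal G-\lambda)x\|\le Ka/r$.*

**Proof:** We treat $\xi=z^r$ as an independent variable and freeze $z$ at a point $\zeta=e^{i\theta}$ with $\pi/(2w)\le\theta\le\pi/w$. Then $f$ becomes
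$$f_\zeta(\xi)=\frac{\text{const}}{1+t\xi},\qquad t=\frac{a(1+\zeta^w)}{h(\zeta)},\qquad|t|\le\tfrac14 .$$
The operator $\mathcal G_\zeta=\mathcal G[f_\zeta]$ fixes $\xi^k$ for $k\ge0$, and sends $\xi^{-k}$ to $\xi^{-k}-(-t)^k$ for $k\geq1$. For $t\ne0$, the span of $1$ and $\sum_{k\ge1}(-\bar t)^k\xi^{-k}$ thus reduces $\mathcal G_\zeta$, which acts there as
$$\begin{pmatrix}1&-\nu\\0&1\end{pmatrix},\qquad\nu=\frac{|t|}{\sqrt{1-|t|^2}} .$$
So $\mathcal G_\zeta^*\mathcal G_\zeta$ has the eigenvalue $1+\nu^2/2+\nu\sqrt{1+\nu^2/4}\ge1+|t|$. At one end of the arc $t=0$, and at the other $|t|\ge a/2$. By continuity we can choose $\zeta$ so that this eigenvalue is $\lambda$. It has a unit eigenvector $\Phi$ whose coefficient at $\xi^{-k}$ is $O(4^{-k})$ and which contains no positive powers of $\xi$.

To return to the variable $z$, fix a smooth $\psi\not\equiv0$ supported in $[\frac14,\frac12]$. Let $y(z)$ be $\sum_j\psi(j/r)\zeta^{-j}z^j$, normalized in $L^2$. For $0\le i\le M$ define operators $V_i$ by
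$$(V_i\Theta)(z)=(z-\zeta)^iy(z)\,\Theta(z^r).$$
Up to phases, the coefficients of $(z-\zeta)^iy$ are $i$th differences of the normalized samples of $\psi$, and they are supported in $[0,r)$. It follows that $V_0$ is an isometry, that $\|V_i\|\le Kr^{-i}$, and that $UV_i=V_iU$.

Let $\phi$ be $f$ or $1/\bar f$, and write $\phi(z)=\Psi(z,z^r)$ in the obvious way. Taylor's formula in the first variable gives
$$\Psi(z,\xi)=\sum_{i<M}(z-\zeta)^i\Psi_i(\xi)+O(|z-\zeta|^M),$$
uniformly in $z$, $\xi$, $\zeta$ and $a$. Hence $\phi V_0=\sum_{i<M}V_i\Psi_i+O(r^{-M})$. Each $\Psi_i$ is within $Ka$ of its value at $a=0$, which is a constant. The commutators $[U,\Psi_i]$ therefore have norm at most $Ka$, and
$$[U,\phi]V_0=\sum_{i<M}V_i[U,\Psi_i]+O(r^{-M})=V_0[U,\Psi_0]+O(a/r).$$
Also $\phi^{-1}V_0=V_0\Psi_0^{-1}+O(1/r)$. Since $\phi^{-1}U\phi=U+\phi^{-1}[U,\phi]$, we conclude that
$$\phi^{-1}U\phi\,V_0=V_0\,\Psi_0^{-1}U\Psi_0+O(a/r).$$

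The choice $\phi=f$ gives $\mathcal GV_0=V_0\mathcal G_\zeta+O(a/r)$. As $\mathcal G^*=\frac12(I+U\bar fU\bar f^{-1})$, the choice $\phi=1/\bar f$ gives $\mathcal G^*V_0=V_0\mathcal G_\zeta^*+O(a/r)$. Hence $\|(\mathcal G^*\mathcal G-\lambda)V_0\Phi\|\le Ka/r$. Truncating $V_0\Phi$ to $|j|\le r^2$ and normalizing changes it by $O(4^{-r})=O(a/r)$. □

The small singular values of $A_n$ can be read off from the coefficients of $h$, by a matrix form of the classical Baxter–Schmidt identity.

**Lemma 7** *Let $h=1+\sum_{j\ge1}h_jz^j$ with $\sum|h_j|\le\frac12$, and let $f=z^{-w}/h$. For $n\ge w$ put $B_n=(h_{n+i-l})_{i,l=0}^{w-1}$. If $B_n$ is nonsingular, then so is $A_n$, and*
$$\tfrac14s_i(B_n^{-1})-\tfrac32\le s_i(A_n^{-1})\le\tfrac94s_i(B_n^{-1})+\tfrac32,\qquad1\le i\le w .$$

**Proof:** The lower triangular matrices
$$A_{n+w}[1/h]=\begin{pmatrix}T_{11}&T_{12}\\A_n&T_{22}\end{pmatrix},\qquad A_{n+w}[h]=\begin{pmatrix}H_{11}&H_{12}\\B_n&H_{22}\end{pmatrix}$$
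are inverse to each other. Thus $A_nH_{11}=-T_{22}B_n$ and $A_nH_{12}+T_{22}H_{22}=I$. This gives
$$A_n^{-1}=H_{12}-H_{11}B_n^{-1}H_{22}.$$
All blocks $H_{il}$ have norm at most $\frac32$. Both $H_{11}$ and $H_{22}$ contain $A_w[h]$, so their $w$ singular values are at least $\frac12$. □

**Theorem 6** *Let $w\ge1$.*

*(i) For every $\alpha>1$ and every positive sequence $\epsilon_n\to0$, there is a continuous $f$ without zeros such that $\kappa_n=O(n^\alpha)$ and, for every $\tau\in(0,1)$, $N_n\ge\epsilon_n\log n$ for infinitely many $n$.*

*(ii) For every $\beta>0$ and $\alpha>\beta+1$, there is an $f\in C^\beta$ without zeros such that $\kappa_n=O(n^\alpha)$ and, for every $\tau\in(0,1)$,*
$$\limsup_{n\to\infty}\frac{N_n\log\log n}{\log n}=\frac{2w\alpha}\beta .$$

*In both cases the winding number can be prescribed as $w$ or $-w$, and the bound on $\kappa_n$ holds for all large $n$.*

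**Proof:** In case (i) put $\beta=0$. We construct $h$ by successive changes that are summable in the norm $|h|_\beta=\sum_j(1+j)^\beta|h_j|$, and set $f=z^{-w}/h$. We start from
$$h^{(0)}=1+\sum_{j\ge1,\ w\mid j}\sigma_jz^j,\qquad\sigma_j=\epsilon_0\,j^{-\alpha}\log2j,$$
with $\epsilon_0>0$ so small that $|h^{(0)}-1|_\beta\le\frac14$. This function is Hölder continuous with some exponent $\gamma\in(0,1)$. Repeated multiplication by $1-z^w$ shows that it is $C^\infty$ away from the $w$th roots of unity. Each stage adds a polynomial, so these two properties are shared by every $h^{(k)}$.

*Stage $k$.* We first choose numbers $b_i$, $i\in\mathbb Z$. For $|i|\ge w$, let $b_i=1$ if $w\mid i$ and $b_i=0$ otherwise. The remaining $2w-1$ numbers are chosen so that:

* the $w$-by-$w$ matrices $(b_{m+i-l})_{i,l}$ are nonsingular for $|m|\le2w-2$;
* consecutive singular values of $(b_{i-l})_{i,l}$ have ratios greater than a large number $\Lambda_k$.

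The second condition holds on a nonempty open set, as circulants show. The first excludes only the zeros of finitely many polynomials. These polynomials are nonzero, because $b_0=1$ and $b_i=0$ for $0<|i|<w$ give permutation matrices. So the choice is possible.

Next take a large multiple $n=n_k$ of $w$, and put $r=w\lceil\log n\,\log\log n\rceil$. In case (ii) let $a=r^{-\beta}/\log r$. In case (i) let $a\le\frac1{16}$ be a small number fixed before $n$, and take $n$ so large that $\epsilon_n\le1/\log(80/a)$. We obtain $h^{(k)}$ from $h^{(k-1)}$ by two operations:

* add $az^r(1+z^w)$;
* replace the coefficient of $z^{n+i}$ by $\sigma_nb_i$, for $|i|<w$.

The change in $|\cdot|_\beta$ can be made as small as we wish, and we keep it below $2^{-k-2}$. We also require $n_{k-1}+5w<r<n-5w$, with $n_0=0$. For $n$ large the following hold, where $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of $G_n^*G_n$ for $z^{-w}/h^{(k)}$.

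(a) $\|B_m^{-1}\|\le m^\alpha$ for $|m-n|\le2w-2$.

(b) $0<\lambda_1$, $\ \lambda_w<n^{-2\alpha+1/k}$, and $\lambda_{i+1}>k\lambda_i$ for $1\le i<w$.

(c) Every point of $[1,1+a/2]$ is at distance less than $a/(500\log n)$ from an eigenvalue.

We verify these in turn, with constants that may depend on the stage but not on $n$.

For (a), note that $B_m/\sigma_n$ tends to the nonsingular matrix $(b_{m-n+i-l})$ as $n\to\infty$ with $m-n$ fixed, while $n^\alpha\sigma_n\to\infty$.

For (b), the Hölder constants of $f$ and $1/f$ are $O(r)$ before the replacement, and the replacement changes $f$ by $O(\sigma_n)$. So $\eta_n\to0$. As $\frac23\le|f|\le2$, the singular values of $C_n$ lie in $[\frac13,3]$ for large $n$. By Lemma 7, the $w$ smallest singular values of $G_n$ are then within absolute constant factors of those of $B_n=\sigma_n(b_{i-l})$. This gives (b) if $\Lambda_k$ was chosen large enough.

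For (c), apply Lemma 6 to $h^{(k-1)}$ with $M=\lceil\beta\rceil+2$, and then Lemma 5. Taking the replacement into account, the distance in (c) is
$$O(a/r+rn^{-\gamma}+\sigma_n)=o(a/\log n).$$

Properties (b) and (c) are open conditions on $h$ for fixed $n$. We make all later changes so small that they persist for the limit $h$. Property (a) is unaffected by later stages.

*The limit function.* We have $|h-1|_\beta\le\frac12$. So $f$ is continuous without zeros, has winding number $-w$, and lies in $C^\beta$ in case (ii). If $B_m$ contains a replaced coefficient, (a) applies. Otherwise $B_m$ has exactly one nonzero entry in each row and column, and these entries are at least $m^{-\alpha}/K$. By Lemma 7, $\kappa_m=O(m^\alpha)$ for all large $m$.

*The number of steps.* Fix $\tau$, let $n=n_k$ with $k$ large, and suppose $m=N_n\le\log n$. Let $P$ attain (4). By (c), Lemma 4 applies to $Q(s)=P(1+a(1+s)/4)$ with $\vartheta=8/(500\log n)$. It gives $M\le2$, and so
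$$|P(\lambda)|\le2(80/a)^m\qquad\text{for complex }|\lambda|=2 .$$
By Cauchy's formula, the divided difference $P[0,\lambda_1,\dots,\lambda_w]$ obeys the same bound. On the other hand,
$$\lambda_1\cdots\lambda_w\,P[0,\lambda_1,\dots,\lambda_w]=(-1)^w+\sum_{i=1}^wP(\lambda_i)\prod_{l\le w,\ l\ne i}\frac{\lambda_l}{\lambda_i-\lambda_l}.$$
By (b), as $k\to\infty$ the product for $i=1$ tends to $1$ in modulus and the others tend to $0$. The right side therefore has modulus at least $(1-\tau)/2$ for large $k$. Thus $(80/a)^m\ge\frac14(1-\tau)\,n^{2w\alpha-w/k}$, and we have proved
$$N_n\ge\min\Big\{\log n,\ (2w\alpha-o(1))\frac{\log n}{\log(80/a)}\Big\},\qquad n=n_k,\quad k\to\infty .$$
In case (i) this is at least $\epsilon_n\log n$. In case (ii), $\log(80/a)=(\beta+o(1))\log\log n$, and Theorem 3(ii) supplies the matching upper bound. □

## 7 Examples.

We report no new computations, but apply the theorems to three examples discussed in [7]. The preconditioner is T. Chan's.

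For $f=\sin\theta=(z-1)(z+1)/(2iz)$, it was concluded in [7] that circulant preconditioning is unsuitable. Here $p=1$, and $\kappa_n=O(n)$ for even $n$. Once the zero eigenvalues of $C_n$ are replaced by $1/n$, Theorem 3(i) gives $N_n=O(\log n/\log\log n)$ for these $n$.

For the discrete Laplacian, $f=2-2\cos\theta$, the observed growth was described in [7] as logarithmic. Here $p=2$ and $J=2$, so by Theorems 3 and 4, $N_n$ has exact order $\sqrt n$. Although [7] uses a single right hand side and a residual stopping rule, its counts agree with this order:

| $n$ | 16 | 32 | 64 | 128 | 256 | 512 |
|---|---|---|---|---|---|---|
| Steps in [7, Table 3] | 9 | 11 | 14 | 18 | 24 | 32 |
| Fitted curve $4+1.24\sqrt n$ | 9.0 | 11.0 | 13.9 | 18.0 | 23.8 | 32.1 |

For $f=\theta^4$ on $[-\pi,\pi]$ we have $p=4$, $g$ is Lipschitz, $J>0$ and $\kappa_n=O(n^4)$. Hence $N_n$ has exact order $n^{3/4}$. The counts in [7] exceed $n$ for $n\ge128$, and so must reflect rounding errors.

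## 8 Concluding Remarks.

For generating functions of the form (1) and polynomially bounded condition numbers, T. Chan's circulant needs $o(\log n)$ steps when there are no multiple zeros. Under the hypotheses of Theorem 4, a multiple zero raises the count to a power of $n$. A windowed circulant avoids this loss without requiring the zeros to be located.

All results concern exact arithmetic. The lower bounds apply to the preconditioners named in them, and we do not claim them for arbitrary circulants. Sharpness of the constant $2|w|\alpha/\beta$ for $\alpha\le\beta+1$, and zeros of fractional order, are left open here.
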